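# Order-independent k-mer sketches closed under union and concatenation estimate similarity at optimal size $2^{\Theta(\sqrt k)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sets of k-mers are often assembled from smaller sets of words by unions and concatenations. MaxGeomHash is an order-independent sample of logarithmic size that can be carried through unions, and its α-variant does the same with $\Theta(n^\alpha)$ of the $n$ words. Here we determine the cost of carrying a sketch through concatenations as well. We consider sketches that depend only on the set and a random seed, support both operations on binary words of length at most $k$, and estimate Jaccard similarity with constant error. For sets of at most $N$ words, where $k\le N\le 2^k$, the optimal size is

$$2^{\Theta\left(\sqrt{\lg N\,\lg(2k/\lg N)}\right)}.$$

With no restriction on the sets this is $2^{\Theta(\sqrt k)}$, so logarithmic growth is impossible even with a prefactor polynomial in $k$. Polynomial growth remains possible. For each fixed $\alpha\in(0,1)$, under fully random hashing, we construct a sampler of expected size $k^{O(1/\alpha)}n^\alpha$ that does not know $n$, and we prove that a prefactor $k^{\Omega((1-\alpha)/\alpha)}$ is necessary. The results concern space and are asymptotic in $k$.

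**Keywords:** sketching, k-mers, MaxGeomHash, mergeability, concatenation, lower bounds.

## Introduction

MinHash (Broder 1997) and FracMinHash (Irber et al. 2022) allow a large set of k-mers to be sketched in pieces, because the sketch of a union is determined by the sketches of its parts. Hera, Koslicki, and Martínez (2026) showed that this property is compatible with intermediate growth. Their MaxGeomHash (MGH) keeps $\Theta(\log n)$ of $n$ distinct items, and α-MGH keeps $\Theta(n^\alpha)$. They also formulate the identity

$$\mathrm{MGH}(A\otimes B)=\mathrm{MGH}\big(\mathrm{MGH}(A)\otimes \mathrm{MGH}(B)\big)$$

for a set operation $\otimes$, and establish it for union.

For sets of words, the other basic operation is concatenation, $AB=\{xy:x\in A,\ y\in B\}$. The sequences spelled by adjacent variant sites of a pangenome graph form a concatenation of allele sets, which is why such graphs can contain exponentially many k-mers (Sirén 2017). A sketch obeying the identity for both operations could be assembled without storing the sets it represents. It would also be the same for any two descriptions of one set.

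In this work, we show how far the two growth laws extend to this setting. The logarithmic law fails for every sketch, whether or not it is a sample. We prove a lower bound and match it, up to a constant in the exponent, with a sampler called WindowHash. The law $n^\alpha$ survives, and is realized by a second sampler, α-ChainHash. For fixed $\alpha\le 1/2$, its prefactor $k^{\Theta(1/\alpha)}$ is optimal in the same sense.

## Results

We present 1) the model, 2) two lower bounds, and 3) two algorithms that match them. The main proofs are in Methods.

### A brief overview of composable sketching

**Model and objective.** Throughout, $k$ is sufficiently large and $\lg=\log_2$. A *word set* is a set of binary words of one length, at most $k$. A *sketch* is a map $S$, determined by a random seed, from word sets to bit strings. The seed and the word lengths are available for free.

A sketch is *composable* if, for every seed, $S(A)$ and $S(B)$ determine both $S(A\cup B)$ and $S(AB)$ whenever these are word sets. For union, this is the notion of mergeability satisfied by MGH.

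A sketch is *$N$-accurate* if, for all nonempty $A,B\subseteq\{0,1\}^k$ with $|A\cup B|\le N$, an estimator given $S(A)$ and $S(B)$ returns $|A\cap B|/|A\cup B|$ to within $1/3$ with probability at least $2/3$. We write $s(N)$ for the largest expected length of $S(A)$ over word sets of at most $N$ words, and put

$$\Lambda(k,N)=\sqrt{\lg N\,\lg(2k/\lg N)}.$$

Our lower bounds transfer to DNA by using two of its letters. Our algorithms transfer by writing each letter as two bits. We do not identify a word with its reverse complement.

**Earlier work.** The structure of sketches closed under union has been studied by Desfontaines, Lochbihler, and Basin (2019), Pettie and Wang (2021), and Cohen et al. (2024). Amossen, Campagna, and Pagh (2010) estimate the size of a union of two-factor products by sampling each factor with its own hash function. Ganguly et al. (2005) prove a lower bound for that problem when each of two whole relations is sketched separately.

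Algorithms that count the words of a grammar also pass samples through unions and concatenations (Gore et al. 1997; Meel and de Colnet 2026). Their samples depend on the grammar, which they consult to remove duplicates, so they are not sketches in our sense. If duplicates are counted with multiplicity, union becomes addition and linear methods apply (Rakhshan and Rabusseau 2020). We know of no published superpolynomial lower bound, or $2^{o(k)}$ upper bound, for composable sketches.

**At-a-glance comparison.**

| Algorithm | Union | Concatenation | Expected number of words kept |
|---|---|---|---|
| MinHash | ✓ | × | $O(1)$ |
| FracMinHash | ✓ | × | $\Theta(n)$ |
| MGH | ✓ | × | $\Theta(\log n)$ |
| α-MGH | ✓ | × | $\Theta(n^\alpha)$ |
| WindowHash (this paper) | ✓ | ✓ | $2^{O(\Lambda(k,N))}$ |
| α-ChainHash (this paper) | ✓ | ✓ | $k^{O(1/\alpha)}n^\alpha$ |

Table 1: Samplers and the operations they support. WindowHash takes a bound $N$ on the set size, which may be $2^k$.

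### Composable sketches cannot grow logarithmically

**Theorem 1.** *There is an absolute constant $c_1>0$ such that, for $k\le N\le2^k$, every composable $N$-accurate sketch has $s(N)\ge2^{c_1\Lambda(k,N)}$.*

The sketch of a product depends only on a few special words of each factor. Products that vary in different blocks rely on different combinations of special words. A small sketch of a random background set cannot remain sensitive to all these combinations, so some product four times its size can be added unnoticed.

The second bound shows that no sub-linear growth law holds uniformly in $k$.

**Theorem 2.** *If $m$ is sufficiently large and $k\ge m^{13}$, every composable $3m^2$-accurate sketch has $s(m)\ge m/400$.*

### Any family of cells gives a composable sampler

Both algorithms use the following rule, in the spirit of representative families (Fomin et al. 2017). Fix a capacity $K$ and a family of subsets of $\{0,1\}^k$, called *cells*. Let $A\subseteq\{0,1\}^j$. A *context* is a pair of words $(u,v)$ of total length $k-j$, and the *quotient* of a cell $T$ is $T_{u,v}=\{y:uyv\in T\}$.

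The sample $C(A)$ keeps, for every cell and context, the $K$ lexicographically first words of $A\cap T_{u,v}$, or all of them if there are fewer.

**Lemma 1.** *$C(A\cup B)=C(C(A)\cup C(B))$ and $C(AB)=C(C(A)C(B))$.*

*Proof.* If $C(X)\subseteq X'\subseteq X$, then $X$ and $X'$ have the same first $K$ words in every quotient, so $C(X')=C(X)$. It therefore suffices to show $C(A\cup B)\subseteq C(A)\cup C(B)$ and $C(AB)\subseteq C(A)C(B)$. The first inclusion is immediate. For the second, let $yz$ be among the first $K$ words of $AB\cap T_{u,v}$. Then $y$ is among the first $K$ of $A\cap T_{u,zv}$, and $z$ is among the first $K$ of $B\cap T_{uy,v}$. ∎

A word discarded from $A$ is discarded from every superset of $A$. Hence these samplers, like MGH, are dependable.

### The WindowHash algorithm

Put $b=\lceil\Lambda(k,N)\rceil$ and $\beta=2^b$. Divide the $k$ positions into $L=\lceil k/b\rceil$ consecutive blocks of at most $b$ bits. A *shape* is a sequence $p=(p_1\le\dots\le p_t)$ in $\{1,\dots,L\}$, of length $0\le|p|=t\le(\lg N)/b$.

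For each width $w\in\{12,78\}$, index $i$, and pair of blocks $j\le j'$, draw an independent uniform affine map $h^w_{i,j,j'}$ from the bits in blocks $j,\dots,j'$ to $\mathbb F_2^b$. We call these blocks the *window* of the map. Define

$$\Phi_w(p)=\{x:\ h^w_{i,p_i,p_{i+w}}(x)=0\text{ for }1\le i\le|p|-w\}.$$

The cells are the sets $\Phi_{78}(p)\cap\Phi_{12}(p')$, and the capacity is $K=\beta^{100}$.

Counting by hashing goes back to Stockmeyer (1983), and the overlapping windows are modeled on convolutional codes (Forney 1974). Few windows cross any block boundary, which limits the number of quotients. Their overlap keeps the variance small.

**Theorem 3.** *Let $k\le N\le2^k$. WindowHash keeps at most $\beta^{472}$ words of any word set, for every seed. There is an estimator that, for every $M\subseteq\{0,1\}^k$ with $|M|\le N$, recovers $|M|$ from $C(M)$ with relative error at most $1/\beta$, with probability at least $1-5/\beta$.*

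### The α-ChainHash algorithm

Put $H=k^{\lceil32/\alpha\rceil}$ and $R=k^{24}$. For $0\le i\le k$ and $0\le r\le R$, let $h_{i,r}$ be independent, fully random functions from words of length at most $k$ to $\{0,\dots,H-1\}$.

A *chain* consists of cuts $0=i_0<i_1<\dots<i_t\le k$, with $t\ge0$, and labels $r_1,\dots,r_t\in\{1,\dots,R\}$. We set $r_{t+1}=0$. The chain splits a k-mer as

$$x=y_1e_1\;y_2e_2\;\cdots\;y_te_t\;y_{t+1},$$

where $e_a$ is the bit at position $i_a$. The possibly empty words $y_a$ are the *keys*, and $y_1e_1,\dots,y_te_t,y_{t+1}$ are the *pieces*. The hash of key $a$ is $h_{i_{a-1},r_a}(y_a)$.

A cell is specified by a chain, an odd prime $q\le k^5$, and prescribed values for

- the bits $e_1,\dots,e_t$;
- the residues modulo $q$ of all keys, read as integers;
- the hash of the last key.

It consists of the k-mers that have these values and whose first $t$ keys hash to $0$. The capacity is $K=1$.

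**Theorem 4.** *For $\alpha\in(0,1)$, α-ChainHash keeps at most $k^{108/\alpha}n^\alpha$ words in expectation from any word set of size $n$. There is an estimator that, for every $M\subseteq\{0,1\}^k$, recovers $|M|$ from $C(M)$ with relative error at most $6/k^2$, with probability at least $1-2^{-k}$.*

### Similarity estimation with WindowHash and α-ChainHash

By Lemma 1, $C(A)$ and $C(B)$ give estimates of $|A|$, $|B|$ and $|A\cup B|$. The Jaccard similarity is $(|A|+|B|)/|A\cup B|-1$, so relative errors $\varepsilon\le1/5$ produce an additive error of at most $5\varepsilon$. Each sampled word occupies at most $k$ bits.

**Corollary.** *(a) For $k\le N\le2^k$, the least $s(N)$ among composable $N$-accurate sketches is $2^{\Theta(\Lambda(k,N))}$.*

*(b) Fix $\alpha\in(0,1)$. Let $g$ be the infimum of the numbers $g'$ for which some composable $2^k$-accurate sketch has $s(n)\le g'n^\alpha$ for all $n\ge1$. For $k$ large in terms of $\alpha$, and an absolute constant $c>0$,*

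$$k^{c(1-\alpha)/\alpha}\le g\le k^{109/\alpha}.$$

## Discussion

Under union alone, the growth of a sketch is a design choice that buys accuracy. With concatenation, even constant accuracy forces a size larger than every polynomial in $k$ on some sets. The law $n^\alpha$ can still be kept at a polynomial price, while the law $\log n$ cannot.

Our algorithms establish what is possible in principle, and their constants are far too large for $k=31$. Their samples are not uniform random subsets, and their error bounds do not improve with the size of the input set. We give no efficient procedure for examining all contexts in α-ChainHash.

The lower bounds use order independence in an essential way. They do not cover summaries that may depend on how a set was assembled, as allowed by Agarwal et al. (2013). Whether such summaries can have size polynomial in $k$ remains open, as do the constants in our exponents.

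## Methods

### Words that a sketch ignores

Fix the seed, and write $A\equiv B$ if $A$ and $B$ have the same word length and $S(A)=S(B)$. Unions and concatenations preserve $\equiv$. Say that $A$ *absorbs* $x$ if $A\cup\{x\}\equiv A$. In that case every superset of $A$ absorbs $x$, and $uAv$ absorbs $uxv$. If $A$ absorbs every word of $G$, then $A\cup G\equiv A$.

Let $F(A)$ be the set of words of the same length that $A$ does not absorb, and let $\mu$ denote uniform measure. The next lemma is a form of the Occam argument (Blumer et al. 1987).

**Lemma 2.** *If $X$ consists of $m$ independent uniform words of one length, then $\mathbb E\,\mu(F(X))\le(2s(m)+1)/m$.*

*Proof.* Fix the seed. The set $F(X)$ depends only on $z=S(X)$, so we may call it $F_z$. Since $X$ avoids $F(X)$,

$$\Pr[S(X)=z]\le(1-\mu(F_z))^m\le2^{-m\mu(F_z)}.$$

The entropy of $S(X)$ is therefore at least $m\,\mathbb E\mu(F(X))$. It is at most $2\mathbb E|S(X)|+1$, because bit strings $z$ have a prefix-free code of length $2|z|+1$. Now average over seeds. ∎

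**Lemma 3.** *Let $S$ be composable and $N$-accurate. If $M\ne\emptyset$ and $P$ have the same word length, $|P|\ge4|M|$ and $|M\cup P|\le N$, then $\Pr[M\cup P\not\equiv M]\ge1/3$.*

*Proof.* Pad the words with zeros to length $k$, which preserves $\equiv$. The pairs $(M,M)$ and $(M,M\cup P)$ have similarities $1$ and at most $1/4$. With probability at least $1/3$ both estimates are within $1/3$, and then they differ. ∎

### Proof of Theorem 1

**Parameters.** Let $\nu=\lg N$, and first assume $k\ge256\nu$. Put

$$\lambda=\min\{\lg(k/\nu),\ \nu/1000\},\qquad \sigma=\sqrt{\nu\lambda},\qquad d=\lceil8\sigma\rceil,\qquad\Delta=2^d,$$

$$t=\lfloor(\nu-1)/d\rfloor,\qquad L=\lfloor\nu2^\lambda/(3d)\rfloor.$$

Since $\nu$ is large, we have $\lambda\ge8$, $t\ge\nu/(18\sigma)$ and $2^\lambda t/4\le L\le2^{2\sigma}$. Also $3dL\le k$ and $2\Delta^t\le N$. Consequently

$$(4t/L)^t\le2^{-\lambda t/2}\le2^{-\sigma/36}.\tag{1}$$

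Suppose, for a contradiction, that $s':=2s(N)+1\le2^{\sigma/40}$.

**The instance.** Use $L$ blocks of $3d$ bits, and choose a uniform $t$-subset $I$ of the blocks. Let $A_i$ consist of $\Delta$ independent uniform words of length $3d$ if $i\in I$, and of one such word otherwise. Put $P=A_1\cdots A_L$. Let $M$ consist of $\Delta^t/4$ independent uniform words of length $3dL$.

With probability at least $1-t/\Delta=1-o(1)$ we have $|P|=\Delta^t$. Lemma 3 then gives

$$\Pr[M\cup P\not\equiv M]\ge1/3-o(1).\tag{2}$$

**Reducing the product.** Let $G_i$ contain the first word drawn for $A_i$, and every later word that is not absorbed by the set of its predecessors. By induction on the draws, $G_i\equiv A_i$. Hence $G=G_1\cdots G_L\equiv P$. If $G$ avoids $F(M)$, then $M\cup P\equiv M\cup G\equiv M$.

Let $X_j$ denote a set of $j$ independent uniform words of length $3d$. For a word $w$ of that length, define

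$$a(w)=\frac1\Delta\Big(1+\sum_{j=1}^{\Delta-1}\Pr[w\in F(X_j)\mid\text{seed}]\Big)\in[0,1].$$

Given the seed and $I$, the sets $G_i$ are independent. The probability that $w\in G_i$ is at most $2^{-3d}\Delta a(w)$ for $i\in I$, and equals $2^{-3d}$ otherwise.

For $x=x_1\cdots x_L$, put $y(x)=\sum_i a(x_i)$. Maclaurin's inequality gives $\mathbb E_I\prod_{i\in I}a(x_i)\le(y(x)/L)^t$. Thus, with $x$ uniform,

$$\mathbb E\big[|G\cap F(M)|\ \big|\ \text{seed},M\big]\le\Delta^t\,\mathbb E_x\big[\mathbf 1_{F(M)}(x)\,(y(x)/L)^t\big].\tag{3}$$

**Bounding (3).** Let $\bar a$ be the average of $a$. Lemma 2 gives $\mathbb E\bar a\le s'(d+2)/\Delta$ and $\mathbb E\mu(F(M))\le4s'/\Delta^t$. With probability at least $9/10$, neither quantity exceeds $20$ times its bound. On that event, $L\bar a\le2^{4\sigma}/\Delta\le\Delta^{-1/2}$. By convexity,

$$\mathbb E_x\Delta^{y(x)/2}\le(1+\bar a\Delta^{1/2})^L\le e,$$

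so $\Pr_x[y(x)\ge4t]\le e\Delta^{-2t}$. Splitting (3) at $y=4t$ and using (1) bounds it by

$$80s'\,2^{-\sigma/36}+e\Delta^{-t}=o(1).$$

Hence $\Pr[M\cup P\not\equiv M]\le1/10+o(1)$, contradicting (2). So $s'>2^{\sigma/40}$. Since $k\le N$, we have $\sigma=\Omega(\Lambda(k,N))$.

If $k<256\nu$, apply this result with $2^{k/256}$ in place of $N$. It gives $s(N)\ge2^{\Omega(\sqrt k)}$, while $\Lambda(k,N)\le3\sqrt k$. ∎

### Proof of Theorem 2

Suppose $s(m)<m/400$. Put $D=\lceil3\lg m\rceil$, $\ell_0=\lceil2\lg m\rceil$ and $\ell_i=16^i\ell_0$, so that $\ell_D\le k$. For $1\le i\le D$, let $X_i$ consist of $m$ independent uniform words of length $\ell_i$, and put $\mu_i=\mu(F(X_i))$. Lemma 2 gives $\mathbb E\mu_i\le1/160$. So with probability at least $9/10$, the average of the $\mu_i$ is at most $1/16$.

Draw a uniform word $x$ of length $\ell_D$. Draw nested intervals $\{1,\dots,\ell_D\}=J_D\supset\dots\supset J_0$, each chosen uniformly among the 16 equal parts of the preceding one. Let $P$ contain all words obtained from $x$ by overwriting $J_0$. Let $M$ contain all words obtained from $x$ by overwriting some $J_i$, $i\ge1$, with a word of $X_i$. Then $m^2\le|P|\le2m^2$ and $|M|\le Dm$, so Lemma 3 applies.

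A word of $P$ is absorbed by $M$ unless, for every $i\ge1$, its restriction to $J_i$ lies in $F(X_i)$. A uniform word of $P$ is a uniform word of length $\ell_D$, independent of the intervals. Given the seed and the $X_i$, it therefore escapes absorption with probability at most $\mathbb E f_D$, where $f_0=1$ and

$$f_i(y_1\cdots y_{16})=\mathbf 1_{F(X_i)}(y_1\cdots y_{16})\cdot\frac1{16}\sum_{j=1}^{16}f_{i-1}(y_j).$$

Write the average on the right as its mean plus a fluctuation. The fluctuation has $L^2$ norm at most $\|f_{i-1}\|_2/4$, so

$$\|f_i\|_2\le(\sqrt{\mu_i}+1/4)\,\|f_{i-1}\|_2.$$

When the average of the $\mu_i$ is at most $1/16$, concavity of the square root and the AM–GM inequality give $\|f_D\|_2\le2^{-D}$. The expected number of unabsorbed words of $P$ is then at most $2/m$. Hence $\Pr[M\cup P\not\equiv M]\le1/10+2/m$, contradicting Lemma 3. ∎

### Proof of Theorem 3

Let $\nu=\lg N$ and $t_*=\lfloor\nu/b\rfloor$. The choice of $b$ gives $2^{t_*}\le\beta$ and $L+1\le k\le\beta^2$. The number of shapes is

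$$\binom{L+t_*}{t_*}\le(4ek/\nu)^{\nu/b}\le(2k/\nu)^{4\nu/b}\le\beta^4.$$

**Sample size.** Fix a cell and the length of $u$. A nonempty quotient is determined by what the context contributes to the maps whose windows cross one of the two ends of $y$.

Consider one end, and let block $j$ contain the bit just before it. Every window crossing this end contains block $j$. At most $12+78$ windows cross any block boundary, so at most $180$ of these windows extend beyond block $j$. Each receives one of $\beta$ contributions. The other windows see the context only through the bits of block $j$.

There are thus at most $\beta^{181}$ possibilities at each end. Summing over cells and lengths of $u$ gives $|C(A)|\le K\cdot\beta^8\cdot k\cdot\beta^{362}\le\beta^{472}$.

**A variance bound.** In this proof, prefixes consist of whole blocks, and $Y_\gamma$ is the set of words of $Y$ with prefix $\gamma$.

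A *level function* for $Y$ assigns an integer $d(\gamma)\in[0,t_*]$ to each prefix occurring in $Y$. It must be nonincreasing as prefixes are extended, and zero on complete words. It gives each $x\in Y$ a shape $p(x)$ of length $t=d(\emptyset)$, in which $p_i(x)$ is the number of blocks in the shortest prefix of $x$ of level at most $t-i$. Call $x$ *$\eta$-good* if all its prefixes satisfy

$$\beta^{d(\gamma)-\eta}\le|Y_\gamma|<\beta^{d(\gamma)+1}.\tag{4}$$

**Lemma 4.** *Fix a level function independently of the maps of width $w$, where $w\ge\eta+1$ and $\eta\ge0$. Let $X$ be the set of $\eta$-good words of shape $p$. Then $\beta^{(t-w)^+}|X\cap\Phi_w(p)|$ has mean $|X|$ and variance at most $|X|\beta^{t+3+2\eta-w}$.*

*Proof.* The mean is immediate, and the variance is zero if $t\le w$. Assume $t>w$, and put $p_0=0$ and $p_{t+1}=L+1$.

Let $0\le i<i'\le t+1$. By (4), a prefix of $p_i$ blocks occurring in $X$ has fewer than $\beta^{t-i+1}$ extensions in $Y$. A prefix of $p_{i'}-1$ blocks occurring in $X$ has at least $\beta^{t-i'+1-\eta}$. So, given the first $p_i$ blocks of a word of $X$, there are at most $\beta^{i'-i+\eta}$ choices for its blocks strictly between $p_i$ and $p_{i'}$.

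The maps are mutually independent, and each has pairwise independent values. The variance is therefore at most

$$\sum_{\emptyset\ne I\subseteq\{1,\dots,t-w\}}\beta^{|I|}\,\#\{(x,x')\in X^2:\ x,x'\text{ agree on every window }i\in I\}.$$

Fix $I$ and $x$. Suppose the union of the real intervals $[i,i+w]$, $i\in I$, has $c$ components. Its length is at least $|I|+c(w-1)$, and it leaves $c+1$ gaps in $[0,t+1]$. Building $x'$ from left to right, we have choices only in the gaps. Their number is at most

$$\beta^{t+1-|I|-c(w-1)+(c+1)\eta}\le\beta^{t+2+2\eta-w-|I|}.$$

Now sum over $x$ and the at most $2^t\le\beta$ sets $I$. ∎

**Rough counts.** Let $n=|M|\ge1$. For a prefix $\gamma$ of $j$ blocks occurring in $M$, let $d_M(\gamma)$ be the greatest length of a shape $p'$ whose entries all exceed $j$ and for which $M_\gamma\cap\Phi_{12}(p')\ne\emptyset$. Call a word in this intersection a *witness*. Then $d_M$ is a level function. We claim that each inequality in (4), with $Y=M$ and $\eta=21$, fails at $\gamma$ with probability at most $\beta^{-5}$.

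For the right inequality, give $Y=M_\gamma$ the exact level function $\gamma'\mapsto\lfloor\log_\beta|Y_{\gamma'}|\rfloor$. All its words are $0$-good. Their shapes have length $t=\lfloor\log_\beta|M_\gamma|\rfloor$ and entries exceeding $j$. Some shape is shared by at least $\beta^{t-4}$ words. By Lemma 4 and Chebyshev's inequality, these words all miss the corresponding set $\Phi_{12}$ with probability at most $\beta^{-5}$. Otherwise $d_M(\gamma)\ge t$.

For the left inequality, if $\beta^{|p'|-21}>|M_\gamma|$, then $\Phi_{12}(p')$ meets $M_\gamma$ with probability less than $\beta^{-9}$. A union bound over shapes proves the claim.

Thus each $x\in M$ fails to be $21$-good with probability at most $2(L+1)\beta^{-5}\le\beta^{-2}$.

**The estimator.** With $t=d_M(\emptyset)$ and the shapes given by $d_M$, define

$$\widehat N(M)=\beta^{(t-78)^+}\,\#\{x\in M:\ x\in\Phi_{78}(p(x))\}.$$

Given the maps of width 12, each word contributes $1$ in expectation. Words that are not $21$-good therefore add at most $2n\beta^{-2}$ to the overall expected absolute error.

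If any word is good, then $\beta^t\le n\beta^{21}$. By Lemma 4, the contribution of the good words of one shape has standard deviation at most $n\beta^{-6}$. Summing over shapes gives $\mathbb E|\widehat N(M)-n|\le3n\beta^{-2}$. The relative error thus exceeds $1/\beta$ with probability at most $3/\beta$.

**The sample suffices.** We output $\widehat N(M')$, where $M'=C(M)$. Call the cell $(p,p')$ *thin* if $|p|+|p'|\ge\lfloor\log_\beta n\rfloor$. A thin cell contains at most $\beta^{91}$ words of $M$ in expectation. With probability at least $1-2/\beta$, no thin cell contains more than $K$ words of $M$, and $t\ge\lfloor\log_\beta n\rfloor$. We show that then $\widehat N(M')=\widehat N(M)$.

Every word of $M$ in a thin cell belongs to $M'$. In particular a witness for $d_M(\emptyset)$ does. Since $d_{M'}\le d_M$, we get $d_{M'}(\emptyset)=t$.

Suppose $x$ is counted in either computation, with shape $p$ and level function $d\in\{d_M,d_{M'}\}$. It lies in the thin cell $(p,\emptyset)$, so $x\in M'$. Let $\gamma$ be its prefix of $j$ blocks, and let $p^\circ$ consist of the entries of $p$ that are at most $j$. Then $|p^\circ|=t-d(\gamma)$ and $M_\gamma\subseteq\Phi_{78}(p^\circ)$. A witness for $d_M(\gamma)$ therefore lies in a cell $(p^\circ,p')$ with

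$$|p^\circ|+|p'|=t-d(\gamma)+d_M(\gamma)\ge t.$$

This cell is thin, so $d_{M'}(\gamma)=d_M(\gamma)$. Hence $x$ has the same shape in both computations and is counted in both. ∎

### Proof of Theorem 4

**Lemma 5.** *Order the edges of a bipartite multigraph, and keep each vertex independently with probability $1/H$. An edge survives if both its ends are kept. All but $2k^2H^2$ edges have probability at most $2^{-k}$ of being the first surviving edge.*

*Proof.* First keep vertices with probability $1/(kH)$. Let $\varphi(y)$ be the probability that no earlier edge survives, given that $y$ survives. At most one edge is first, so $\sum_y\varphi(y)\le k^2H^2$. Thus all but $2k^2H^2$ edges have $\varphi(y)\le1/2$. The original experiment stochastically dominates the union of $k$ independent copies of this one. In it, the corresponding conditional probability is at most $\varphi(y)^k$. ∎

The same proof applies when each edge has only one end.

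**Sample size.** Let $A\subseteq\{0,1\}^j$ have $n$ words. Given a cell and a context, suppose that $P\ge1$ pieces meet the positions occupied by $y$. Their *trace* records

- the length of $u$, the prime $q$, the start of the first of these pieces, and the prescribed hash of the last;
- for each of these pieces, its end, its label, its prescribed bit, and the residue required of the part of its key inside $y$.

The last item is well defined because $q$ is odd. There are at most $Hk^{31P+7}$ traces with $P$ pieces.

Fix a trace. Let $A'\subseteq A$ contain the words that satisfy its bit and residue conditions inside $y$, and the hash conditions of all its pieces except the first and last. Then $\mathbb E|A'|\le nH^{2-P}$.

Condition on $A'$. View each of its words as an edge joining its parts of the first and last keys, with a single end if $P=1$. For any fixed context, the remaining hash conditions form exactly the experiment of Lemma 5. The exceptional edges do not depend on the context, and there are at most $2^k$ pairs of a word and a context. The expected number of sampled words due to this trace is therefore at most

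$$\min\{2k^2H^2+1,\ nH^{2-P}\}\le3k^2H^2\,(nH^{-P})^\alpha.$$

Since $H^\alpha\ge k^{32}$, summing over traces gives

$$\mathbb E|C(A)|\le3k^9H^3n^\alpha\sum_{P\ge1}k^{-P}\le k^{108/\alpha}n^\alpha.$$

**The estimator.** Prefixes may now have any length. Let $n(\gamma)$ count the words of $M$ with prefix $\gamma$, and let $n=|M|$. For $\theta\in\{1,2,4,\dots,2^k\}$, put

$$g_\theta(a,a')=\min(a,\theta)+\min(a',\theta)-\min(a+a',\theta)=\big(\min(a,\theta)+\min(a',\theta)-\theta\big)^+.$$

This function is nondecreasing in both arguments and is at most $\min(a,a',\theta)$. Below, $\pi$ ranges over the words of length less than $k$ that extend or equal $\gamma$. For every $\kappa>0$, telescoping gives

$$\sum_\pi g_\theta(\kappa n(\pi0),\kappa n(\pi1))=n(\gamma)\min(\kappa,\theta)-\min(\kappa n(\gamma),\theta).\tag{5}$$

For $\pi=\gamma y$, let $\xi(\gamma,\pi)$ be $H/R$ times the number of $r\in\{1,\dots,R\}$ with $h_{|\gamma|,r}(y)=0$. Put $Q=H/k^{16}$. From long prefixes to short ones, define

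$$Z_\theta(\gamma)=\sum_\pi\xi(\gamma,\pi)\,g_\theta\big(W_M(\pi0),W_M(\pi1)\big),$$

$$W_M(\gamma)=\max\Big(\{\min(n(\gamma),8Q)\}\cup\{Z_\theta(\gamma):Z_\theta(\gamma)\ge Q\theta\}\Big).$$

The function $W_M$ is nondecreasing in $M$. We output $W_{M'}(\emptyset)$, where $M'=C(M)$.

Let $\delta=k^{-3}$. For fixed numbers $c_\pi\in[0,\theta]$ with sum $z$, the variable $\sum_\pi\xi(\gamma,\pi)c_\pi$ has mean $z$ and is a sum of independent terms in $[0,\theta H/R]$. Since $QR/H=k^8$, Bernstein's inequality gives

$$\Big|\sum_\pi\xi(\gamma,\pi)c_\pi-z\Big|\le\delta\max(z,Q\theta)\tag{6}$$

except with probability $2e^{-k^2/3}$. We use (6) for at most $2^{k+1}(k+2)$ sums whose coefficients do not depend on the seed, and assume that all these instances hold.

**No overestimation.** We show by downward induction that $W_M(\gamma)\le(1+2\delta)^{k-|\gamma|}n(\gamma)$. This is clear for $|\gamma|=k$. Otherwise put $\kappa=(1+2\delta)^{k-|\gamma|-1}$. Then $Z_\theta(\gamma)$ is at most

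$$Z^+=\sum_\pi\xi(\gamma,\pi)\,g_\theta(\kappa n(\pi0),\kappa n(\pi1)),$$

whose mean $z$ is at most $\kappa n(\gamma)$ by (5). If $Z^+\ge Q\theta$, then (6) gives $Z^+\le z+\delta\max(z,Z^+)$, so $Z^+\le(1+2\delta)z$. This completes the induction. Hence

$$W_{M'}(\emptyset)\le W_M(\emptyset)\le(1+3/k^2)n.$$

**Typical words.** For $x\in M$ and a set $D$ of positions, let $c_D(x)$ count the words of $M$ that agree with $x$ outside $D$. Put

$$\rho_D(x)=\prod_{j\in D}\frac{n(x_1\cdots x_j)}{n(x_1\cdots x_{j-1})}.$$

Fix the bits outside $D$. Generate a word from left to right by copying those bits and drawing each bit in $D$ from its conditional distribution in $M$, stopping if the prefix does not occur in $M$. This process produces each compatible $x\in M$ with probability $\rho_D(x)$. Thus $\rho_D$ sums to at most $1$ on each class of words that agree outside $D$, and

$$\sum_{x\in M}c_D(x)\rho_D(x)\le n.$$

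Call $x$ *typical* if $c_D(x)\rho_D(x)\le k^{6p}$ whenever $D$ is a union of $p\ge1$ intervals. There are at most $k^{2p}$ such sets. By Markov's inequality, at most $2n/k^4$ words are atypical.

Start with the typical words. While some prefix $\gamma$ has a positive number of remaining extensions smaller than $n(\gamma)/k^3$, delete those extensions. Each prefix is used at most once, so at most $(k+1)n/k^3$ words are deleted. Call the result $M_0$, with prefix counts $n_0$. It does not depend on the seed, and

$$|M_0|\ge(1-3/k^2)n,\qquad n_0(\gamma)=0\ \text{ or }\ n_0(\gamma)\ge n(\gamma)/k^3.\tag{7}$$

**Isolation.** Say that a chain *fits* $x\in M_0$ if each of its pieces, viewed as a set $D$ of positions, has $\rho_D(x)\ge1/(8Qk^8)$.

**Lemma 6.** *With probability at least $1-2^{-2k}$, the following holds for every $x\in M_0$ and every chain that fits it. If the first $t$ keys of $x$ hash to $0$, then $x\in M'$.*

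*Proof.* Fix $x$ and the chain, and condition on the hashes of the keys of $x$. A *rival* is another word of $M$ with the same bits $e_a$ and the same key hashes. Its *foreign keys* are the pairs $(a,y'_a)$ for which its key $y'_a$ differs from that of $x$.

By typicality, at most $(8Qk^{14})^p$ words of $M$ differ from $x$ in a given set of $p$ pieces and nowhere else. Each is a rival with probability at most $H^{-p}$. The expected number of rivals is therefore at most $(1+8/k^2)^{k+1}-1\le1$.

We now use the disjointness argument of Erdős and Tetali (1990). Words with pairwise disjoint sets of foreign keys are rivals independently. So $k^2$ such rivals exist with probability at most $1/(k^2)!$. There are at most $2^k(R+1)^k$ pairs of a word and a chain. Except with probability $2^{-2k}$, no fitting pair has that many disjoint rivals.

Take a maximal disjoint family of rivals. It has at most $k^2(k+1)$ foreign keys, and every rival has one of them. Each of these keys differs from the corresponding key of $x$ by a nonzero integer with at most $k$ prime factors. Some odd prime $q\le k^5$ divides none of these differences. For that prime, $x$ is the only word of $M$ in its cell, and so it is sampled. ∎

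**No underestimation.** If $n_0(\gamma)>8Q$, let $\theta(\gamma)$ be the power of two with

$$4Q\theta(\gamma)\le n_0(\gamma)<8Q\theta(\gamma).$$

Call $\pi$ *useful* for $\gamma$ if both $n_0(\pi0)$ and $n_0(\pi1)$ are at least $\theta(\gamma)/k^5$.

Declare the empty prefix *reachable*. If $\gamma$ is reachable, $n_0(\gamma)>8Q$, $\pi$ is useful for $\gamma$ and $\xi(\gamma,\pi)>0$, declare $\pi0$ and $\pi1$ reachable. We show by downward induction that every reachable $\gamma$ satisfies

$$W_{M'}(\gamma)\ge(1-3\delta)^{k-|\gamma|}n_0(\gamma).\tag{8}$$

First suppose $n_0(\gamma)\le8Q$. The steps by which $\gamma$ was reached define a chain whose first $t$ keys hash to $0$. For any $x\in M_0$ extending $\gamma$, the count $n_0$ falls by a factor of at most $8Qk^5$ across each piece. By (7), the chain fits $x$. Lemma 6 puts all these words in $M'$, so $W_{M'}(\gamma)\ge n_0(\gamma)$.

Now suppose $n_0(\gamma)>8Q$. Put $\theta=\theta(\gamma)$ and $\kappa=(1-3\delta)^{k-|\gamma|-1}\in[1/2,1]$, and let

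$$c_\pi=g_\theta(\kappa n_0(\pi0),\kappa n_0(\pi1)).$$

By (5) for $M_0$, these numbers sum to at least $\kappa n_0(\gamma)-\theta$. If $c_\pi>0$ then $n_0(\pi)>\theta$, so at most $kn_0(\gamma)/\theta$ of them are nonzero. If $\pi$ is not useful then $c_\pi<\theta/k^5$. The useful terms therefore have sum

$$z\ge\kappa n_0(\gamma)-\theta-n_0(\gamma)/k^4\ge(1-2\delta)\kappa n_0(\gamma)\ge Q\theta.$$

By induction and (6), the value of $Z_\theta(\gamma)$ computed from $M'$ is at least

$$\sum_{\pi\text{ useful}}\xi(\gamma,\pi)c_\pi\ge(1-3\delta)\kappa n_0(\gamma)\ge Q\theta.$$

This proves (8). At the empty prefix, (7) and (8) give $W_{M'}(\emptyset)\ge(1-6/k^2)n$. The failure probabilities of (6) and Lemma 6 sum to less than $2^{-k}$. ∎

### Proof of the Corollary

Part (a) follows from Theorems 1 and 3, since $k\le\beta^2$. The upper bound in (b) follows from Theorem 4.

For the lower bound, first let $\alpha\le c_1/4$, and take $N=k^{(c_1/4\alpha)^2}$. For large $k$ we have $k\le N\le2^k$ and $\lg(2k/\lg N)\ge(\lg k)/4$. Theorem 1 gives

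$$\lg g\ge c_1\Lambda(k,N)-\alpha\lg N\ge\frac{c_1^2}{16\alpha}\lg k.$$

If $\alpha>c_1/4$, Theorem 2 with $m=\lfloor k^{1/13}\rfloor$ gives $g\ge m^{1-\alpha}/400\ge k^{(1-\alpha)/14}$ for large $k$. Both bounds have the required form. ∎

## References

Agarwal, P. K. et al. (2013). "Mergeable summaries". *ACM Trans. Database Syst.* 38.4.

Amossen, R. R., A. Campagna, and R. Pagh (2010). "Better size estimation for sparse matrix products". *RANDOM*. arXiv:1006.4173.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1987). "Occam's razor". *Information Processing Letters* 24.6.

Broder, A. Z. (1997). "On the resemblance and containment of documents". *Compression and Complexity of Sequences*.

Cohen, E., J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer (2024). "One attack to rule them all: tight quadratic bounds for adaptive queries on cardinality sketches". arXiv:2411.06370.

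Desfontaines, D., A. Lochbihler, and D. Basin (2019). "Cardinality estimators do not preserve privacy". *PoPETs*. arXiv:1808.05879.

Erdős, P. and P. Tetali (1990). "Representations of integers as the sum of k terms". *Random Structures & Algorithms* 1.3.

Fomin, F. V., D. Lokshtanov, F. Panolan, and S. Saurabh (2017). "Representative families of product families". *ACM Trans. Algorithms* 13.3.

Forney, G. D. (1974). "Convolutional codes II. Maximum-likelihood decoding". *Information and Control* 25.3.

Ganguly, S., M. Garofalakis, A. Kumar, and R. Rastogi (2005). "Join-distinct aggregate estimation over update streams". *PODS*.

Gore, V., M. Jerrum, S. Kannan, Z. Sweedyk, and S. Mahaney (1997). "A quasi-polynomial-time algorithm for sampling words from a context-free language". *Information and Computation* 134.1.

Hera, M. R., D. Koslicki, and C. Martínez (2026). "MaxGeomHash bridges MinHash and FracMinHash for scalable similarity estimation using sub-linear k-mer sketching". *Genome Research*. DOI: 10.1101/gr.282217.126.

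Irber, L. et al. (2022). "Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers". *bioRxiv*. DOI: 10.1101/2022.01.11.475838.

Meel, K. S. and A. de Colnet (2026). "#CFG and #DNNF admit FPRAS". *SODA*. arXiv:2406.18224.

Pettie, S. and D. Wang (2021). "Information theoretic limits of cardinality estimation: Fisher meets Shannon". *STOC*. arXiv:2007.08051.

Rakhshan, B. and G. Rabusseau (2020). "Tensorized random projections". *AISTATS*.

Sirén, J. (2017). "Indexing variation graphs". *ALENEX*.

Stockmeyer, L. (1983). "The complexity of approximate counting". *STOC*.
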